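\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The critical number of frequencies for comparing spectra by the Anderson-Darling statistic under cumulant conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Tu compare two spectra by applying the Anderson-Darling statistic to $L-1$ periodogram ratios of a linear process of length $T$, and they ask what can replace linearity. We consider strictly stationary series whose $k$th cumulant sums are at most $K^k(k!)^{1+\gamma}$ and whose spectral matrix is nonsingular and mildly smooth. For $\gamma\ge1$, the critical growth exponent of $L$ is $2/(1+2\gamma)$, twice the value suggested by the classical Berry-Esseen bound. If $L\to\infty$ no faster than a smaller power of $T$, the usual null limit holds uniformly. If $L$ is at least a larger power, the class contains an ergodic white noise, with infinitely differentiable cumulant spectra of all orders, whose rejection probability tends to one along a subsequence. In particular, summability of all cumulants does not by itself justify any polynomial number of ratios.
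\end{abstract}

\section{Introduction}

Deciding whether two time series share a spectrum is a classical problem. Nonparametric solutions include those of Eichler (2008), Jentsch and Pauly (2015) and Nadin et al.\ (2026).

Zhang and Tu (2017, 2018) avoid smoothing altogether. They divide $L-1$ periodogram ordinates of one series by neighbouring ordinates of the other, and test the ratios for fit to the $F(2,2)$ law. Zhang and Tu (2017) use the Anderson-Darling (A-D) statistic. Their limit theorem concerns linear processes with $T/L^2=O(1)$ and $L\log T/T\to0$, and their simulations use $L$ of order $T^{3/4}$. They close by asking for a weak dependence condition under which the theory extends to nonlinear series.

The standard candidate in spectral analysis is summability of the cumulants (Brillinger, 2001). It suffices for statistics built from smoothed periodograms, such as Eichler's. When finer approximations are needed, one assumes that the $k$th cumulant sum is at most $K^k(k!)^{1+\gamma}$ (Saulis and Statulevi\v{c}ius, 1991; Neumann, 1996). Non-smooth functions of the raw periodogram have been treated under other assumptions. The Edgeworth method of Chen and Hannan (1980) gives central limit theorems for i.i.d.\ and linear series with smooth innovation laws (Fa\"y and Soulier, 2001; Fa\"y et al., 2002; see also Fa\"y, 2010). For nonlinear series there are consistency results (Janas and von Sachs, 1995; Shao and Wu, 2007). Under cumulant conditions we know of neither a central limit theorem for the empirical distribution of periodogram ordinates nor a counterexample.

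We show that, for $\gamma\ge1$ and a nonsingular, mildly smooth spectral matrix, the test extends up to the exponent
\begin{equation}
\theta_\gamma=\frac{2}{1+2\gamma}
\end{equation}
and no further. First, it has the correct asymptotic size when $L=[T^\theta]$ with $0<\theta<\theta_\gamma$. The series may be discrete-valued, and no mixing or Cram\'er condition is assumed. The classical Berry-Esseen bound for one Fourier transform in this class is $T^{-1/(2+4\gamma)}$ (D\"oring et al., 2022, Theorem~2.4). Requiring it to be $o(L^{-1/2})$ would give only half the exponent, and the gain comes from stationarity. Second, for $\theta_\gamma<\theta<1$ we construct a white noise in the class whose rejection probability tends to one along a subsequence. The construction works for every $\gamma>1/2$. It defeats $L=[T^{3/4}]$ when $\gamma>5/6$, and any given sequence allowed by Zhang and Tu when $\gamma>3/2$.

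Several ideas are borrowed. Truncation of a divergent cumulant series follows Saulis and Statulevi\v{c}ius (1991), and the moment calculation for smooth functionals is in the spirit of Fa\"y and Soulier (2001). Our averaging over shifted windows is related to van der Corput's method and to averaging along Brownian paths (Davie, 2007). We combine it with the walk count for sample covariance matrices (Bai and Silverstein, 2010) and the majorant principle for exponential sums (Montgomery, 1994). Stationary counterexamples invisible to moments of low order were built by Bradley and Pruss (2009), and oscillating densities with Gaussian moments were used by Diakonikolas et al.\ (2017). Our example must in addition bias almost every window while respecting a bound on cumulants of all orders.

Section~2 states the results for time-invariant spectra, Section~3 treats the blockwise test, and Section~4 discusses their scope. The Appendix holds the proofs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c$ and $C$ may change from line to line.

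\section{Comparing time-invariant spectra}

\subsection{Model}

Let $\x_t=(x_{1,t},x_{2,t})^\tau$, $t\in\mathbb Z$, be strictly stationary, with mean zero, finite moments of all orders and spectral density matrix $\mathbf f=(f_{ij})$. Put
\begin{equation}\label{ck}
c_k(\x)=\sum_{i_1,\dots,i_k\in\{1,2\}}\ \sum_{t_2,\dots,t_k\in\mathbb Z}
\big|\cum(x_{i_1,0},x_{i_2,t_2},\dots,x_{i_k,t_k})\big|.
\end{equation}

\begin{cond}\label{cond}{\rm For constants $\gamma\ge0$ and $K\ge2$:

(i) $c_k(\x)\le K^k(k!)^{1+\gamma}$ for all $k\ge2$;

(ii) $\sum_h(1+|h|)^{1/2}\|\Cov(\x_h,\x_0)\|\le K$, the eigenvalues of $2\pi\mathbf f(\omega)$ are at least $1/K$, and $f_{11}$ and $f_{22}$ are Lipschitz with constant $K$.}
\end{cond}

Part (i) holds, with suitable constants, for geometrically strongly mixing series with Weibull-type tails (Saulis and Statulevi\v{c}ius, 1991, Chapter~4; Neumann, 1996). Let $\mathcal P(\gamma,K)$ be the class of processes that satisfy Condition~\ref{cond} and the null hypothesis $f_{11}=f_{22}$.

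\subsection{The test statistic}

Let $2\le L\le T/4$ and $n=L-1$. For $1\le l\le n$, let $\omega_{1,l}$ and $\omega_{2,l}$ be the multiples of $2\pi/T$ nearest to $(l-1/2)\pi/L$ and $l\pi/L$, with ties rounded down. These $2n$ frequencies are at distance at least $c/L$ from each other and from $0$ and $\pi$. Let $\hat F$ be the empirical distribution function of the ratios
\[
\Big|\sum_{t=1}^Tx_{1,t}e^{\ii\omega_{1,l}t}\Big|^2\Big/\Big|\sum_{t=1}^Tx_{2,t}e^{\ii\omega_{2,l}t}\Big|^2,\qquad l=1,\dots,n.
\]
With $F(x)=x/(1+x)$ and $\Lambda(v)=F(e^v)$, the statistic of Zhang and Tu (2017) is
\begin{equation}\label{AD}
\hat A_{T,L}=n\int_0^\infty\frac{(\hat F-F)^2}{F(1-F)}\dd F
=n\int_{-\infty}^\infty\{\hat F(e^v)-\Lambda(v)\}^2\dd v .
\end{equation}
We set it to $\infty$ if an ordinate vanishes. The second form holds because $\mathrm dF/\{F(1-F)\}=\mathrm dx/x$, and both proofs start from it. The test rejects when $\hat A_{T,L}$ exceeds the $1-\alpha$ quantile $a_{1-\alpha}$ of
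\[
A_\infty=\int_0^1\frac{B_0^2(t)}{t(1-t)}\dd t,
\]
where $B_0$ is a Brownian bridge. This variable has a finite exponential moment (Anderson and Darling, 1952).

\subsection{Sampling distribution under the null}

\begin{thm}\label{valid}{\rm
Let $\gamma\ge1$ and $\theta<\theta_\gamma$. If $L\to\infty$ and $L\le T^\theta$, then
\[
\sup_{\x\in\mathcal P(\gamma,K)}\ \sup_a\big|\PP(\hat A_{T,L}\le a)-\PP(A_\infty\le a)\big|\longrightarrow0 .
\]}
\end{thm}

\begin{thm}\label{fail}{\rm
Let $\gamma>1/2$ and $\theta>\theta_\gamma$. Suppose that $T^\theta\le L\le T/4$ for all $T$ in an infinite set $\mathcal T$. Then there is an ergodic process $\x\in\mathcal P(\gamma,2)$ with the following properties.

(a) It is a white noise: $\mathbf f(\omega)=I/(2\pi)$.

(b) Every sum (\ref{ck}) stays finite when its terms are weighted by any polynomial in $|t_2|,\dots,|t_k|$.

(c) For some $\epsilon>0$, $\PP(\hat A_{T,L}>T^\epsilon)\to1$ along a subsequence of $\mathcal T$.}
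\end{thm}

Since $\mathcal T$ is arbitrary, the largest rejection probability over the class tends to one along the full sequence. The two theorems therefore give the following threshold.

\begin{cor}{\rm
Let $\gamma\ge1$, $K\ge2$, $0<\alpha<1$ and $L=[T^\theta]$ with $0<\theta<1$. Then
\[
\lim_{T\to\infty}\ \sup_{\x\in\mathcal P(\gamma,K)}\PP(\hat A_{T,L}>a_{1-\alpha})=
\begin{cases}\alpha,&\theta<2/(1+2\gamma),\\ 1,&\theta>2/(1+2\gamma).\end{cases}
\]}
\end{cor}

Informally, the cumulants control the characteristic function of a log-ratio up to the argument $U=T^{1/(2+4\gamma)}$. An error of size $\mu$ just beyond $U$ adds about $L\mu^2/U^2$ to (\ref{AD}). By stationarity the same error must occur in every window of length $T$. As the window slides over its own length, an oscillation at scale $1/U$ is renewed about $U^2$ times, so the bias that all windows can share is about $\mu=1/U$. The threshold is thus $L=U^4$.

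\section{An extension to the test for time-varying spectra}

For time-varying spectra, Zhang and Tu (2017) cut a sample of size $T=MB$ into $B$ blocks of length $M$ and compute (\ref{AD}) in each block. They reject when the maximum $M_{B,M,L}$ of these statistics exceeds $\kappa_{1-\alpha}(B)$, the $1-\alpha$ quantile of the maximum of $B$ independent copies of $A_\infty$. Stationary series with equal spectra belong to this null hypothesis, and they already impose the same limit on $L$.

\begin{thm}\label{blocks}{\rm
Let $T=MB$ run through a sequence with $M\to\infty$.

(a) Let $\gamma>1/2$, $\theta>\theta_\gamma$, $M^\theta\le L\le M/4$ and $\log B\le M^{o(1)}$. Then some white noise in $\mathcal P(\gamma,2)$ satisfies $\limsup\PP\{M_{B,M,L}>\kappa_{1-\alpha}(B)\}=1$.

(b) Let $\gamma\ge1$, $\theta<\theta_\gamma$, $L\to\infty$ and $L\le M^\theta$, with $B$ fixed. Then the rejection probability tends to $\alpha$ uniformly over $\mathcal P(\gamma,K)$.}
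\end{thm}

For $\gamma>5/6$, part (a) covers their choice of $B$ of order $\sqrt T$ and $L$ of order $M^{3/4}$.

\section{Conclusion}

Under Condition~\ref{cond} with $\gamma\ge1$, the A-D test extends to nonlinear series, and $2/(1+2\gamma)$ is the critical exponent for the number of ratios. We add three remarks.

1. Choice of $L$. For $1\le\gamma<3/2$, part of the range allowed by Zhang and Tu survives. For $\gamma>3/2$, validity over the class requires leaving that range. Without a bound on the growth of $c_k(\x)$, no power of $T$ is safe.

2. Nature of the example. The example is not claimed to be a linear process, and it does not contradict their theorem. Its components are uncorrelated at all lags, but the construction couples them. We make no claim about its strong mixing or physical dependence coefficients, so conditions on those may allow larger $L$.

3. Cases left open. We do not treat $\theta=\theta_\gamma$, or validity of the blockwise test when $B\to\infty$. For $\gamma<1$, the inclusion $\mathcal P(\gamma,K)\subset\mathcal P(1,K)$ gives validity for $\theta<2/3$. The range from $2/3$ to $\min(1,\theta_\gamma)$ is not settled here.

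\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix. Proofs}

Put $b=2+4\gamma$, so that $\theta_\gamma=4/b$. A quantity is \emph{negligible} if it is $O(T^{-A})$ for every $A$, and an event is negligible if its probability is. Constants may depend on $\gamma$, $K$, $\theta$ and on fixed auxiliary parameters, but not on the process. We fix a smooth nondecreasing $\psi$ with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$.

For $y=(y_1,y_2)\in\mathbb C^2=\mathbb R^4$ let
\[
V(y)=\log(|y_1|^2/|y_2|^2),\qquad \varrho(y)=|y_1||y_2|/|y|.
\]
Then $\varrho\le\min(|y_1|,|y_2|)\le\sqrt2\varrho$, $\varrho^2=|y|^2\Lambda'(V)$, and
\begin{equation}\label{der}
|\nabla V|=2/\varrho,\qquad |\partial^\beta V|+|\partial^\beta\log\varrho|\le C_\beta\varrho^{-|\beta|}\quad(\beta\ne0).
\end{equation}
Let $\cN\sim N(0,I/2)$ in $\mathbb R^4$. The variable $V(\cN)$ has distribution function $\Lambda$. It is independent of $|\cN|^2$, whose density is $xe^{-x}\le1$. Hence
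\begin{equation}\label{dens}
\PP\{V(\cN)\in\mathrm dv,\ \varrho(\cN)\le\delta\}\le\delta^2\dd v,\qquad \PP\{\varrho(\cN)\le\delta\}\le4\delta^2 .
\end{equation}

\subsection*{A.1. Proof of Theorem~\ref{valid}}

Fix $\eta$ with $\theta/4<\eta<1/b$, and let $U$ be the power of two in $(T^\eta/2,T^\eta]$. Since $b\ge6$, for large $T$ we have
\begin{equation}\label{ranges}
nU^{-4}\le T^{-c},\qquad n\le T^{2/3-c},\qquad U^6\le T .
\end{equation}
Define the sliding transforms
\begin{equation}\label{slide}
Y_l(s)=\Big((Tv_{i,l})^{-1/2}\sum_{t=s+1}^{s+T}x_{i,t}e^{\ii\omega_{i,l}t}\Big)_{i=1,2},
\end{equation}
where $v_{i,l}$ gives each complex coordinate unit variance. Write $Y_l=Y_l(0)$ and $V_l=V(Y_l)$. The number $v_{i,l}$ is a Fej\'er mean of $2\pi f_{11}$ at $\omega_{i,l}$. By Condition~\ref{cond}(ii), the $l$th log-ratio is therefore $V_l+O(1/L)$.

We use two facts about covariances. First, for a bounded number of distinct $l$,
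\begin{equation}\label{cov}
\Cov\{(Y_l)_l\}=I/2+O(T^{-1/2}).
\end{equation}
Indeed, orthogonality of Fourier frequencies bounds the error by $CT^{-1}\sum_h\min(|h|,T)\|\Cov(\x_h,\x_0)\|$. Second, for real vectors $a_t$,
\begin{equation}\label{riesz}
K^{-1}\sum_t|a_t|^2\le\Var\Big(\sum_ta_t\cdot\x_t\Big)\le K\sum_t|a_t|^2 .
\end{equation}
The next three lemmas are proved in Appendix~A.4.

\begin{lem}\label{edge}{\rm
Fix $p$ and $\epsilon>0$. For $i\le p$ let $Z_i=\ell_i^{-1/2}\sum_{t\in I_i}a_{i,t}\cdot\x_t$, where $|I_i|\le2\ell_i\le2T$ and $|a_{i,t}|\le C$. Let $1\le u_i\le\ell_i^{1/b}T^{-\epsilon}$. Let $\Sigma$ be symmetric with eigenvalues in $[c,C]$ and $\|\Cov Z-\Sigma\|\le T^{-\epsilon}$. Define $q_\beta$ by the formal identity
\[
\sum_\beta q_\beta z^\beta=\exp\Big(\sum_\beta\kappa_\beta z^\beta/\beta!-z\cdot\Sigma z/2\Big),
\]
where $\kappa_\beta$ are the cumulants of $Z$. Suppose that $|H(z)|\le T^C(1+|z|)^C$ everywhere, and that $|\partial^\beta H(z)|\le C_\beta T^Cu^\beta$ for all $\beta$ and $|z|\le\log T$. Then for each $A$ there is a fixed $D$ such that
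\[
\E H(Z)=\int Hq+O(T^{-A}),\qquad q=\sum_{|\beta|\le D}q_\beta(-\partial)^\beta\phi_\Sigma,
\]
where $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Moreover $|\partial^\beta q(z)|\le C_\beta e^{-c|z|^2}$, and $\{|Z|>\log T\}$ is negligible.}
\end{lem}

Applied to a smooth majorant of the indicator of a disc, the lemma gives
\begin{equation}\label{ball}
\PP\{\varrho(Y_l)\le\delta\}\le C\delta^2\qquad(\delta\ge1/U).
\end{equation}

\begin{lem}\label{small}{\rm With probability tending to one, $\max_l|V_l|\le C\log T$.}
\end{lem}

\begin{lem}\label{sieve}{\rm
Put $\chi_\delta=\psi(\varrho/\delta)-\psi(\varrho/(2\delta))$. Uniformly over powers of two $\delta$ and $\lambda$ with $1/U\le\delta\le\log T$ and $\delta U<\lambda\le U^2$,
\[
\frac1{n\lambda^2}\,\E\int_{\lambda/2<|\xi|\le\lambda}\Big|\sum_{l=1}^n\chi_\delta(Y_l)e^{\ii\xi V_l}\Big|^2\dd\xi\le CT^{-c}.
\]}
\end{lem}

\textbf{Decomposition.} Let $\tilde F$ be the empirical distribution function of the $V_l$, and let $\tilde A=n\int(\tilde F-\Lambda)^2$. It suffices to show that $\tilde A$ converges in law to $A_\infty$ along any sequence of processes in the class. Indeed, this implies $\sup|\tilde F-\Lambda|=o_p(1)$ by monotonicity. The function $\hat F(e^v)-\tilde F(v)$ then has supremum norm $o_p(1)$ and $L^1$ norm $O(1/L)$, so $\hat A_{T,L}^{1/2}-\tilde A^{1/2}=o_p(1)$.

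Put $e_\xi(y)=(e^{\ii\xi V(y)}-1_{\{|\xi|\le1\}})/\xi$. By Plancherel's theorem,
\[
\tilde A=\frac1{2\pi}\int|S(\xi)|^2\dd\xi,\qquad S(\xi)=n^{-1/2}\sum_l\{e_\xi(Y_l)-\E e_\xi(\cN)\}.
\]
For $|\xi|\le U^2$, let $\lambda=\lambda(\xi)$ be the least power of two not below $\max(1,|\xi|)$, and put $g_\xi=e_\xi\,\psi(U\varrho/\lambda)$. On this range $S=S_1+S_2+S_3+S_4$, where
\begin{align*}
S_1&=n^{-1/2}\sum_l\{g_\xi(Y_l)-\E g_\xi(\cN)\},&
S_2&=n^{1/2}\,\E(g_\xi-e_\xi)(\cN),\\
S_3&=n^{-1/2}\sum_le_\xi(Y_l)\{1-\psi(U\varrho(Y_l))\},&
S_4&=n^{-1/2}\sum_{1/U\le\delta<\lambda/U}\ \sum_l(e_\xi\chi_\delta)(Y_l),
\end{align*}
and $\delta$ runs over powers of two. We write $\|\cdot\|_2$ for the norm of $L^2[-U^2,U^2]$.

\textbf{The main term.} Define $S_1^\circ$ like $S_1$, with independent copies of $\cN$ in place of the $Y_l$. We claim that for fixed $k$, uniformly in $|\xi_j|\le U^2$,
\begin{equation}\label{mom}
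\E\prod_{j=1}^{2k}S_1(\xi_j)=\E\prod_{j=1}^{2k}S_1^\circ(\xi_j)+o(1)\prod_{j=1}^{2k}(1+|\xi_j|)^{-1}.
\end{equation}
Expand the product. There are $O(n^{k+p/2})$ index tuples in which exactly $p$ values occur once. The term of such a tuple is $\prod_lH_l(Y_l)$, where $H_l$ collects the centred factors with index $l$. By (\ref{der}) and (\ref{cov}), Lemma~\ref{edge} applies with $\ell_i=T$, $u_i=U$ and $\Sigma=I/2$. Up to $O(T^{-A})$, the expectation of the term is
\[
\sum_{|\beta|\le D}q_\beta\prod_l\int H_l\,(-\partial)^{\beta_l}\phi_{I/2}.
\]
The summand $\beta=0$ is the value for independent vectors. Every $L^r$ norm of $g_\xi(\cN)$ is at most $C_r(1+|\xi|)^{-1}$, so each product of integrals is at most $C\prod_j(1+|\xi_j|)^{-1}$.

If $l$ occurs once, then $H_l$ is centred and even, and its integral vanishes for $|\beta_l|\le1$. Hence only $|\beta|\ge2p$ contributes. In the exponent that defines $q_\beta$, the coefficients of order $2$ are $O(T^{-1/2})$ and those of order $r\ge3$ are $O(T^{1-r/2})$. Thus $q_\beta=O(T^{-|\beta|/6})$. By (\ref{ranges}), $n^{p/2}T^{-\max(2p,1)/6}\to0$, which proves (\ref{mom}).

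Rosenthal's inequality bounds the $L^{2k}$ norm of $S_1^\circ(\xi)$ by $C(1+|\xi|)^{-1}$. For fixed $\xi$, $g_\xi(\cN)\to e_\xi(\cN)$ in every $L^r$. Also $\overline{S_1(\xi)}=-S_1(-\xi)$. By (\ref{mom}), the central limit theorem and dominated convergence, each moment of $\|S_1\|_2^2/(2\pi)$ tends to that of $\int B_0^2(\Lambda(v))\dd v=A_\infty$. These moments determine the law, so $\|S_1\|_2^2/(2\pi)$ converges in law to $A_\infty$.

\textbf{The other terms.} For $|\xi|\le1$, (\ref{dens}) and $\Lambda'(v)\le e^{-|v|}$ give $|S_2|\le Cn^{1/2}U^{-2}\log^2U$. For $|\xi|>1$, condition on $|\cN|$ and integrate by parts twice in $v=V(\cN)$. The derivatives of $\log\Lambda'$ are bounded, so
\[
\big|\E\,e^{\ii\xi V(\cN)}\{1-\psi(U\varrho(\cN)/\lambda)\}\big|\le C\xi^{-2}\,\PP\{\varrho(\cN)\le2\lambda/U\}\le CU^{-2}.
\]
Hence $\|S_2\|_2\to0$.

The $L^2$ norm of $\xi\mapsto e_\xi(y)$ is at most $C(1+|V(y)|)$. Lemma~\ref{small} and (\ref{ball}) give $\|S_3\|_2=O_p(n^{1/2}U^{-2}\log T)=o_p(1)$.

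In $S_4$, the terms with $\delta>\log T$ vanish outside a negligible event. There remain $O(\log^2T)$ pairs $(\delta,\lambda)$, so Lemma~\ref{sieve} gives $\|S_4\|_2=o_p(1)$.

Finally, consider $|\xi|>U^2$, and let $\hat\varphi(\xi)=n^{-1}\sum_le^{\ii\xi V_l}$. The function $w(\xi)=(1-|\xi|/U^2)_+$ has a nonnegative Fourier transform. Expanding the square shows that $\int w(\xi-\xi_0)|\hat\varphi(\xi)|^2\dd\xi$ is largest at $\xi_0=0$. Since the characteristic function of $\Lambda$ is square integrable,
\begin{align*}
\int_{|\xi|>U^2}|S|^2&\le CnU^{-4}\Big(1+\int_{|\xi|\le U^2}|\hat\varphi|^2\Big)\\
&\le CnU^{-4}+CU^{-4}\int_{|\xi|\le U^2}\xi^2|S_1|^2+C\|S-S_1\|_2^2 .
\end{align*}
The middle term has mean $O(U^{-2})$ by (\ref{mom}), and the others are $o_p(1)$. This proves the theorem.

\subsection*{A.2. Proof of Theorem~\ref{fail}}

Now fix $\eta$ with $1/b<\eta<\theta/4$, and $0<\epsilon<\eta$ with $4\eta+10\epsilon<\theta$. Note that $\eta<1/4$. For large $T\in\mathcal T$ put
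\[
\sigma=T^\eta,\quad\lambda=\sigma T^\epsilon,\quad a=\sigma T^{-\epsilon},\quad J=\lceil\log T\rceil,\quad N=JT,\quad\mu=\frac a{J^2\lambda^2}.
\]
Then
\begin{equation}\label{gain}
n\mu^2/\lambda^2\ge T^{2\epsilon}.
\end{equation}

\textbf{An oscillating function.} Let $g(v)=\{1-\psi(|v|)\}\cos(\lambda v)$. In this proof we take $v_{i,l}=1$ in (\ref{slide}), so the $V_l$ are the log-ratios themselves. Integration by parts, the Cauchy-Schwarz inequality and (\ref{AD}) give
\begin{equation}\label{dual}
\Big|\frac1n\sum_lg(V_l)-\int g\dd\Lambda\Big|\le C\lambda(\hat A_{T,L}/n)^{1/2}.
\end{equation}
Also $\int g\dd\Lambda=O(\lambda^{-2})=o(\mu)$. By (\ref{gain}), it is enough to arrange that $n^{-1}\sum_lg(V_l)\ge c\mu$ with probability tending to one.

Let $\Theta$ be a real radial Schwartz function on $\mathbb R^4$ whose Fourier transform is $1$ on the unit ball, and let $\Theta_\sigma=\sigma^4\Theta(\sigma\,\cdot)$. Define
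\[
G_0(y)=g(V(y))\,\psi(T|y|),\qquad G=G_0-G_0*\Theta_\sigma .
\]
Both functions depend only on $|y_1|$ and $|y_2|$. On the support of $g\circ V$ these moduli are comparable. Hence $g\circ V$ and $G_0$ are bounded and have gradients at most $C\lambda/|y|$, so each of them satisfies
\begin{equation}\label{lip}
|H(y)-H(y')|\le C\lambda|y-y'|/|y|.
\end{equation}
It follows that
\begin{equation}\label{G1}
|G(y)|\le C\min(1,T^\epsilon/|y|),\qquad|\nabla G(y)|\le C\lambda\{1+\min(T,1/|y|)\}.
\end{equation}

The vector field $y_1\cdot\nabla_{y_1}-y_2\cdot\nabla_{y_2}$ is divergence free and maps $V$ to the constant $4$. Integrating by parts $k$ times along it in the convolution gives
\begin{equation}\label{G2}
|G(y)-G_0(y)|\le C_k\{(1+\sigma|y|)/\lambda\}^k\le C_kT^{-k\epsilon}(1+|y|)^k .
\end{equation}

Let $\zeta\sim N(0,I)$ in $\mathbb R^4$, $v\ge\sigma^{-2}$, $y\in\mathbb R^4$, and $w\in\mathbb C^4$ with $|w|\le\sigma\sqrt v/4$. Dot products are bilinear. Then
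\begin{equation}\label{G3}
\big|\E\,G(y+\sqrt v\,\zeta)\,e^{w\cdot\zeta-w\cdot w/2}\big|\le Ce^{-v\sigma^2/8}.
\end{equation}
To see this, put $\phi(\zeta)=\phi_I(\zeta-w)$. The left side is at most the $L^1$ norm of $\phi-\phi*\Theta_{\sigma\sqrt v}$. The Fourier transform of this function is $\{1-\hat\Theta(t/(\sigma\sqrt v))\}e^{\ii t\cdot w-|t|^2/2}$, which vanishes for $|t|\le\sigma\sqrt v$. Its derivatives up to order three therefore have $L^2$ norms at most $Ce^{-v\sigma^2/8}$, and these norms control the $L^1$ norm.

\textbf{One block.} Under $\PP_0$, let $X=(X_{i,t})_{i\le2,\,1\le t\le N}$ have independent $N(0,1)$ entries. Form $Y_l(s)$ from $X$ for $s\in\cS=\{0,\dots,N-T\}$. Let $\cL$ be a set of at least $n/J$ indices whose frequencies lie in $[T^{-1/2},\pi-T^{-1/2}]$. The vectors
\[
\zeta_l=\Big((2/N)^{1/2}\sum_{t=1}^NX_{i,t}e^{\ii\omega_{i,l}t}\Big)_{i=1,2}\in\mathbb R^4,\qquad l\in\cL,
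\]
consist of orthonormal coordinates of $X$. Complete them to an orthonormal system by a vector $R$. The Fourier frequencies are orthogonal on \emph{every} window of length $T$, so
\[
Y_l(s)=(2J)^{-1/2}\zeta_l+r_l(s),
\]
where $r_l(s)$ is a function of $R$ alone. Put
\[
Q_l(\zeta,R)=\frac1{|\cS|}\sum_{s\in\cS}G\big((2J)^{-1/2}\zeta+r_l(s)\big).
\]

Let $p_1,\dots,p_{15}$ be the monomials of degree at most two on $\mathbb R^4$. Fix bounded functions $p_j^*$ with $\E p_i(\zeta)p_j^*(\zeta)=1_{\{i=j\}}$; suitable combinations of the $p_i1_{\{|\zeta|\le1\}}$ will do. Set
\[
\tilde Q_l(\zeta,R)=Q_l(\zeta,R)-\sum_j\E_0\{Q_l(\zeta_l,R)p_j(\zeta_l)\mid R\}\,p_j^*(\zeta).
\]
By (\ref{G3}) and Cauchy's estimates at $w=0$, $|\tilde Q_l-Q_l|\le Ce^{-\sigma^2/(16J)}$. The event $\Omega_l=\{a\sup_\zeta|\tilde Q_l(\zeta,R)|\le1\}$ depends only on $R$. Define
\begin{equation}\label{tilt}
\tau_l=a\,\tilde Q_l(\zeta_l,R)\,1_{\Omega_l},\qquad\frac{\mathrm d\PP_1}{\mathrm d\PP_0}=\prod_{l\in\cL}(1+\tau_l).
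\end{equation}
We have $|\tau_l|\le1$. Given $R$, $\tau_l$ is orthogonal to all polynomials of degree at most two in $\zeta_l$. Hence $\PP_1$ is a probability measure with the same first two moments as $\PP_0$. Under $\PP_1$, the law of $R$ is unchanged and the $\zeta_l$ are independent given $R$. For $l\in\cL$, the density of $Y_l(s)$ is at most $2\phi_{I/2}$.

\begin{lem}\label{bias}{\rm Uniformly in $s\in\cS$ and in $\cL$, $\PP_1\{n^{-1}\sum_{l\in\cL}G(Y_l(s))\ge c\mu\}\to1$.}
\end{lem}

\textbf{A stationary process for one sample size.} Mark each integer independently with probability $N^{-2}$. Put $\iota_s=1$ if $(s,s+N)$ contains no mark and the last mark at or before $s$ is $s-jN$ for some $0\le j<N^2$. Put $\iota_s=0$ otherwise. The blocks $\{s+1,\dots,s+N\}$ with $\iota_s=1$ are disjoint, and
\[
\PP(\iota_s=1)=\sum_{0\le j<N^2}N^{-2}(1-N^{-2})^{jN+N-1}=\{1+o(1)\}/N .
\]
So the event $\Omega$ that $\{1,\dots,T\}$ lies inside a block has probability tending to one.

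Fill the blocks with independent samples from $\PP_1$, and all other positions with independent standard normal vectors. The resulting process $X^{[T]}$ is a strictly stationary white noise. It is a function of an i.i.d.\ sequence and is $O(N^3)$-dependent.

\begin{lem}\label{cums}{\rm For large $T$ and all $k\ge3$, $c_k(X^{[T]})\le e^{-T^c}T^{-ck}(k!)^{1+\gamma}$.}
\end{lem}

Lemmas~\ref{bias} and \ref{cums} are proved in Appendix~A.4.

\textbf{One process for infinitely many sample sizes.} Let $T_0=1$, and choose $T_j\in\mathcal T$ with $T_1$ large and $\log T_j\ge T_{j-1}^2$. Let $\mathcal A_j$ be a smooth even function with values in $[0,1-1/T_j]$ that vanishes outside $1/T_j\le|\omega|\le1/T_{j-1}$. We take it equal to $1-1/T_j$ on $2/T_j\le|\omega|\le1/T_{j-1}-1/T_j$, with total variation at most $4$ and $p$th derivative at most $C_pT_j^p$. Its Fourier coefficients satisfy
\[
|\Psi_{j,t}|\le C_p\min\{1,\ 1/|t|,\ (T_j/|t|)^p\},\qquad\text{so that}\qquad\sum_t|\Psi_{j,t}|\le C\log T_j .
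\]

Construct the $X^{[T_j]}$ independently. For $X^{[T_j]}$, let $\cL$ consist of the indices with both frequencies in $[T_j^{-1/2},\,1/T_{j-1}-T_j^{-1/2}]$. There are at least $n/J$ of them, since $1/T_{j-1}\ge J^{-1/2}$. Let $Z$ be an independent Gaussian process with independent components of spectral density $(1-\sum_j\mathcal A_j^2)/(2\pi)$. Set
\[
\x=Z+\sum_{j\ge1}\Psi_j*X^{[T_j]}.
\]
The variances of the summands are summable. For $k\ge3$, Lemma~\ref{cums} gives
\[
\sum_jc_k(\Psi_j*X^{[T_j]})\le\sum_j(C\log T_j)^kc_k(X^{[T_j]})\le(k!)^{1+\gamma}.
\]
Thus the series converges in every $L^p$, (a) holds, and $\x\in\mathcal P(\gamma,2)$. By the finite range of $X^{[T_j]}$ and the decay of $\Psi_j$, a polynomial weight multiplies the $j$th bound by at most a fixed power of $T_j$. The factor $e^{-T_j^c}$ absorbs it, which proves (b). As a stationary function of an i.i.d.\ sequence, $\x$ is ergodic.

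To prove (c), take $T=T_j$ and let $j\to\infty$. Write $Y_l$ and $Y_l'$ for the transforms of $\x$ and $X^{[T]}$ on $\{1,\dots,T\}$. We split the indices into three groups.

First let $l\in\cL$, and let $d_l$ be the distance of its frequencies from $\{0,1/T_{j-1}\}$. The components of $\x-X^{[T]}$ have spectral density $(1-\mathcal A_j)/\pi$. The tail bound for Fej\'er's kernel gives $\E|Y_l-Y_l'|^2\le C/(Td_l)$. Also $\E1_\Omega|Y_l'|^{-2}\le C$. By (\ref{lip}) and (\ref{gain}),
\[
\E\,1_\Omega\frac1n\sum_{l\in\cL}|g(V(Y_l))-g(V(Y_l'))|\le\frac{C\lambda}n\sum_{l\in\cL}(Td_l)^{-1/2}\le C\lambda(T^{-1/2}+n^{-1})=o(\mu).
\]
The density bound and (\ref{G2}) give $\E1_\Omega|g(V(Y_l'))-G(Y_l')|=O(T^{-3})$. Hence, by Lemma~\ref{bias}, $n^{-1}\sum_{\cL}g(V_l)\ge c\mu$ with probability tending to one.

Next let $\cL'$ be the set of indices with both frequencies above $1/T_{j-1}+T^{-1/2}$. Given all the $X^{[T_i]}$, the vector $(Y_l)_{l\in\cL'}$ is Gaussian with covariance at most $I$. On $|\omega|\ge1/T_{j-1}$ the spectral density of $Z$ is at least $c/J$. The Fourier transforms of the coefficients of $Y_l$ have squared $L^2$ norm $O(T^{-1/2})$ outside this set. So each $Y_l$ has conditional covariance at least $cI/J$. By (\ref{G3}), the conditional mean of $n^{-1}\sum_{\cL'}G(Y_l)$ is negligible. By the Gaussian Poincar\'e inequality and (\ref{G1}), its conditional variance is at most $CJ\lambda^2/n=o(\mu^2)$. These $Y_l$ have bounded moments and densities at most $CJ^2$, so $\E|g(V_l)-G(Y_l)|=O(T^{-3})$ by (\ref{G2}). This group contributes $o_p(\mu)$.

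The remaining $O(1+nT^{-1/2})$ indices contribute $o(\mu)$. Now (\ref{dual}) and (\ref{gain}) give (c).

\subsection*{A.3. Proof of Theorem~\ref{blocks}}

For (a), pass to a subsequence on which $M$ is strictly increasing, and apply Theorem~\ref{fail} to these values of $M$. Along a further subsequence, the statistic of the first block exceeds $M^\epsilon$ with probability tending to one. The exponential moment of $A_\infty$ gives $\kappa_{1-\alpha}(B)\le C(1+\log B)=o(M^\epsilon)$.

For (b), the bound that proves (\ref{cov}) also applies to transforms from different blocks. Hence (\ref{mom}) holds jointly over the blocks, and their statistics converge to independent copies of $A_\infty$.

\subsection*{A.4. Some technical details}

\textbf{Proof of Lemma~\ref{edge}.} Let $|\beta|=k\ge2$. In the sum defining $\kappa_\beta$, sum last over a time index that belongs to the smallest $\ell_i$. Since $k!\le p^k\beta!$, Condition~\ref{cond}(i) gives
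\begin{equation}\label{kappa}
|\kappa_\beta|/\beta!\le C^k\Big(\min_{\beta_i>0}\ell_i\Big)\prod_i(\beta_i^\gamma\ell_i^{-1/2})^{\beta_i}.
\end{equation}
In particular, each fixed moment of $Z$ and each $q_\beta$ is bounded. This gives the bound on $\partial^\beta q$.

Put $v_i=u_iT^{\epsilon/2}$ and $r_i=\lceil C_0v_i^2\rceil$, where $C_0$ is a large constant. Define
\[
\mathcal R(z)=\sum_{\beta:\ \beta_i\le2pr_i}\kappa_\beta z^\beta/\beta!-z\cdot\Sigma z/2,\qquad\Phi(z)=\exp\{z\cdot\Sigma z/2+\mathcal R(z)\}.
\]
We have $r_i^\gamma v_i\ell_i^{-1/2}\le CT^{-\epsilon/2}$. Set aside two factors $z_i,z_j$ of $z^\beta$, and bound the minimum in (\ref{kappa}) by $(\ell_i\ell_j)^{1/2}$. On the polydisc $|z_i|\le v_i$, a term of $\mathcal R$ of order $k\ge3$ is then at most $Ck^{2\gamma}|z|^2(CT^{-\epsilon/2})^{k-2}$. On this polydisc, therefore,
\begin{equation}\label{Phi}
|\mathcal R(z)|\le CT^{-\epsilon/2}|z|^2,\qquad|\Phi(z)|\le\exp(C_1|\mathrm{Re}\,z|^2-c|\mathrm{Im}\,z|^2)
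\end{equation}
for large $T$, with $C_1$ independent of $C_0$. If $\beta_i\le2pr_i$ for all $i$, the coefficient of $z^\beta$ in $\Phi$ is $\E Z^\beta/\beta!$.

Let $t$ lie in the box $|t_i|\le v_i/(4p)$. Replace each $e^{\ii t_iZ_i}$ by its Taylor polynomial of degree $r_i-1$, at a cost of at most $\varepsilon_i=|t_iZ_i|^{r_i}/r_i!$. With $k=2pr_i$, Cauchy's estimate gives
\[
\E\varepsilon_i^{2p}\le\frac{k!}{(r_i!)^{2p}}(4p)^{-k}e^{C_1v_i^2}\le2^{-k}e^{C_1v_i^2},
\]
which is negligible for large $C_0$. By H\"older's inequality, the total cost $\E\{\prod_i(1+\varepsilon_i)-1\}$ is negligible.

The mean of the product of these polynomials is the Taylor series of $\Phi(\ii t)$ restricted to $\beta_i<r_i$ for all $i$. By inclusion-exclusion, its difference from $\Phi(\ii t)$ is a signed sum, over nonempty $E\subset\{1,\dots,p\}$, of the series restricted to $\beta_i\ge r_i$ for $i\in E$. Apply Cauchy's estimate in the variables of $E$, keeping the others at $\ii t_j$. By (\ref{Phi}), this series is at most $\prod_{i\in E}2^{-r_i}e^{C_1v_i^2}$. Thus $\E e^{\ii t\cdot Z}-\Phi(\ii t)$ is negligible on the box.

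The function $e^{\mathcal R}$ is bounded on the polydisc of radius $T^{\epsilon/4}$. Hence $\Phi(\ii t)-\hat q(t)=O\{(T^{-\epsilon/4}\log T)^{D+1}\}$ for $|t|\le\log T$. On the rest of the box both terms are negligible.

Suppose that $H$ is smooth and supported in $|z|\le\log T$. Then $|\hat H(t)|\le C_kT^C(1+\max_i|t_i|/u_i)^{-k}$ for every $k$. So $\hat H$ has polynomially bounded $L^1$ norm and negligible mass outside the box, and Fourier inversion proves the expansion. Applied to the cutoff $1-\psi(2|z|/\log T)$, it shows that $\{|Z|>\log T\}$ is negligible. The same holds with $\frac12\log T$, by halving the radius of the cutoff. For general $H$, multiply by the first cutoff and bound the remainder by the Cauchy-Schwarz inequality.

\medskip
\textbf{Proof of Lemma~\ref{small}.} Fix $i$ and $\omega=\omega_{i,l}$. Put $d=\min(\omega,\pi-\omega)$ and $D(s)=\sum_{t=s+1}^{s+T}x_{i,t}e^{\ii\omega t}$. For small $\epsilon>0$ we show that
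\begin{equation}\label{zero}
\PP\{|D(0)|\le1\}\le CT^{3\epsilon}/(Td).
\end{equation}
The sum of these bounds over $i$ and $l$ is $O(T^{3\epsilon-1}L\log L)=o(1)$. Since $\max_l|Y_l|\le\log T$ outside a negligible event, the lemma follows.

Let $\ell_0=\lceil T^\epsilon/d\rceil$, $Q=[T^{\epsilon/b}]$ and $\ell_j=\ell_0Q^j$. Let $j_*$ be the largest $j$ with $\ell_j\le T$. It is bounded, so we can fix $\epsilon'>0$ with $3\epsilon'j_*\le\epsilon$. Partition $[0,\ell_{j_*})$ into nested intervals of lengths $\ell_j$. In an interval of length $\ell_{j+1}$, let $\nu$ count the multiples $s$ of $\ell_j$ with $|D(s)|\le T^{\epsilon'}\ell_j^{1/2}$.

Suppose that $s_1<\dots<s_k$ are all counted. Then the normalised increments $\{D(s_{r+1})-D(s_r)\}/(s_{r+1}-s_r)^{1/2}$ lie in discs of radii
\[
2T^{\epsilon'}\{\ell_j/(s_{r+1}-s_r)\}^{1/2}\ge Q^{-1/2}.
\]
These increments involve disjoint sets of times, and $\ell_0d\to\infty$. By (\ref{riesz}), their covariance matrix has eigenvalues in $[c,C]$. Lemma~\ref{edge}, with $u_i=Q^{1/2}$ and with $\epsilon/(3b)$ in place of $\epsilon$, bounds the probability by $C$ times the product of the squared radii. Summing over the $s_r$ gives
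\[
\E\binom\nu k\le C_kQ(T^{2\epsilon'}\log T)^{k-1}.
\]
As $k$ is arbitrary, all the counts $\nu$ are at most $T^{3\epsilon'}$ outside a negligible event.

By (\ref{kappa}), normalised increments of any length have bounded moments. Outside another negligible event, therefore, $|D(s)-D(s')|\le\frac12T^{\epsilon'}|s-s'|^{1/2}$ for all $0\le s,s'<T$. Then any interval of length $\ell_j$ that contains an $s$ with $|D(s)|\le1$ has its left endpoint counted. So there are at most $\ell_0T^{3\epsilon'j_*}\le\ell_0T^\epsilon$ such $s$ in $[0,\ell_{j_*})$. Since $|D(s)|$ is stationary and $\ell_{j_*}>T/Q$, taking expectations gives (\ref{zero}).

\medskip
\textbf{Proof of Lemma~\ref{sieve}.} For small $\epsilon>0$ put
\[
W=\delta U,\qquad m=\Big\lceil\frac{W^3}{T^{3\epsilon}\lambda}\Big\rceil,\qquad h=\Big\lceil\frac{T^{1+\epsilon}\delta^2}{\lambda^2}\Big\rceil,\qquad L_0=\frac{W^2U^2}\lambda .
\]
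Then $1\le W\le\lambda/2$ and $L_0\ge1$. By (\ref{ranges}), $h/L_0\ge T^{1+\epsilon}/(\lambda U^4)\ge T^\epsilon$. If $m\ge2$, then also
\begin{equation}\label{span}
\lambda\ge T^\epsilon,\qquad mh\le4T^{1-2\epsilon}\delta^2(W/\lambda)^3\le T^{1-\epsilon}(W/\lambda)^3 .
\end{equation}

Majorise the indicator of $\lambda/2<|\xi|\le\lambda$ by a sum of $O(\lambda/W)$ nonnegative functions $w$. Each is a translate of a fixed smooth bump, dilated to have support of length $W/2$ inside $\lambda/4\le|\xi|\le2\lambda$. Its Fourier transform satisfies $\sup|\hat w|\le CW$ and $\int|\hat w|\le C$. Fix one such $w$.

Let $\nu=\lceil n/L_0\rceil$, and split the indices $\nu<l\le n-\nu$ into residue classes modulo $\nu$. Each class has at most $n_0=n/\nu$ elements. Within a class, the frequencies of a given component are at distance at least $c/L_0$ from each other and from $0$ and $\pi$. Fix a class. For $l$ in it, regard
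\[
\Phi_l(s,\xi)=\chi_\delta(Y_l(s))\,e^{\ii\xi V(Y_l(s))},\qquad s\in\{0,h,\dots,(m-1)h\},
\]
as a vector in the $L^2$ space of counting measure times $w(\xi)\dd\xi$. Let $\Gamma$ be the Gram matrix of these vectors. By stationarity,
\begin{equation}\label{gram}
\E\int w\Big|\sum_l\Phi_l(0,\xi)\Big|^2\dd\xi=\frac1m\E\Big\|\sum_l\Phi_l\Big\|^2\le\frac1m\E\big[\|\Gamma\|\cdot\#\{l:\Phi_l\ne0\}\big].
\end{equation}
By (\ref{span}) and the moment bounds for increments, $\max_s|Y_l(s)-Y_l|\le\delta$ outside a negligible event. Hence $\PP(\Phi_l\ne0)\le C\delta^2$ by (\ref{ball}). We shall prove that, for every fixed $k$,
\begin{equation}\label{trace}
\E\operatorname{tr}\Gamma^k\le C_kn_0(n_0\delta^2+mW)^k .
\end{equation}

Assume this for the moment. Then $\|\Gamma\|\le T^\epsilon(n_0\delta^2+mW)$ outside a negligible event, and always $\|\Gamma\|\le T^C$. So (\ref{gram}) is at most $CT^\epsilon n_0\delta^2(n_0\delta^2/m+W)$. For each of the at most $2\nu$ omitted indices, the corresponding quantity is at most $CW\delta^2$. Minkowski's inequality gives
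\[
\E\int w\Big|\sum_{l=1}^n\chi_\delta(Y_l)e^{\ii\xi V_l}\Big|^2\dd\xi\le CT^\epsilon n\delta^2(n\delta^2/m+\nu W).
\]
Sum over $w$ and divide by $n\lambda^2$. The result is at most
\[
CT^\epsilon\Big(\frac{n\delta^4}{\lambda Wm}+\frac{n\delta^2}{\lambda L_0}+\frac{\delta^2}\lambda\Big)\le CT^{4\epsilon}(nU^{-4}+U^{-1}),
\]
which proves the lemma when $\epsilon$ is small.

It remains to prove (\ref{trace}). The trace is a sum over closed walks $l_1s_1l_2s_2\cdots l_ks_kl_1$ in the bipartite graph of indices and shifts. With cyclic subscripts, the term of a walk is
\begin{equation}\label{walk}
\int\prod_{j=1}^k\Phi_{l_j}(s_j,\xi_j)\overline{\Phi_{l_j}(s_{j-1},\xi_{j-1})}\ \prod_{j=1}^kw(\xi_j)\dd\xi_j .
\end{equation}

\emph{Replacement by a smooth density.} Order the distinct shifts of the walk. For each distinct index $l$, take as coordinates the value of $Y_l(\cdot)$ at the smallest shift, which we call its base point, and its increments between consecutive shifts. Multiply an increment over a distance $\ell\in[h,mh]$ by $(T/\ell)^{1/2}$. Call the whole vector $Z$. Since $h/L_0\to\infty$, and $mh/T\to0$ when $m\ge2$, the coefficient sequences of its real coordinates are asymptotically orthogonal and have norms of order one. By (\ref{riesz}), $\Sigma=\Cov Z$ has eigenvalues in $[c,C]$.

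Each of the $k$ factors in (\ref{walk}) has the form
\[
\chi_\delta(y)\chi_\delta(y+\Delta)\exp\big[\ii(\xi-\xi')V(y)-\ii\xi'\{V(y+\Delta)-V(y)\}\big],\qquad|\xi-\xi'|\le W,
\]
where $\Delta$ depends only on the increments. For $|Z|\le\log T$, (\ref{span}) gives $|\Delta|\le\delta W/(10\lambda)$. By (\ref{der}), a derivative of the phase of order $r\ge1$ in $y$ alone is $O(W\delta^{-r})=O(U^r)$. Any other derivative of order $r$ is $O(\lambda\delta^{-r})$. As $1/\delta\le U$, the derivative $\partial_y^\beta\partial_\Delta^{\beta'}$ of the factor is $O\{U^{|\beta|}(\lambda/\delta)^{|\beta'|}\}$.

In Lemma~\ref{edge} we may therefore take $u=U$ for a base point and $u=(\lambda/\delta)(\ell/T)^{1/2}\ge1$ for an increment. In the second case, (\ref{span}) and $b\ge6$ give
\[
u\,\ell^{-1/b}\le UT^{-1/b}(W/\lambda)^{1/2-3/b}\le T^{\eta-1/b}.
\]
So the lemma applies. At a total cost $O(1)$ over all walks, we may replace the law of $Z$ by $q(z)\dd z$, where $q$ does not depend on the $\xi_j$.

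\emph{Walks that use some edge once.} This requires $m\ge2$. Let $(l,s)$ be the edge. Take as integration variables the values $Y_{l'}(s')$ for all indices $l'$ and shifts $s'$ of the walk. Apart from $q$, the variable $y=Y_l(s)$ appears only through $\chi_\delta(y)e^{\pm\ii\xi V(y)}$, with $|\xi|\ge\lambda/4$. Each derivative of $q$ in $y$ costs $O\{(T/h)^{1/2}\}$. By (\ref{der}), each integration by parts along $\nabla V/|\nabla V|^2$ gains a factor
\[
C\lambda^{-1}\{1+\delta(T/h)^{1/2}\}\le CT^{-\epsilon/2}.
\]
Such walks make a negligible contribution.

\emph{The other walks.} Their graph is connected and has at most $k$ edges. If it has $d$ distinct indices, it has at most $k+1-d$ distinct shifts. So there are $O(n_0^dm^{k+1-d})$ such walks. Integration over $\xi_j$ produces the factor
\[
\chi_\delta(Y_{l_j}(s_j))\,\chi_\delta(Y_{l_{j+1}}(s_j))\,\hat w\big(V(Y_{l_j}(s_j))-V(Y_{l_{j+1}}(s_j))\big).
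\]
Keep the $d-1$ factors at which $l_{j+1}$ is a new index, and bound each of the others by $CW$. For each new index, replace its base point by the variable $Y_{l_{j+1}}(s_j)$. This linear change of variables and its inverse are bounded, so the Gaussian bound on $q$ persists. Integrate the new variables in the reverse order of their appearance. By (\ref{dens}) and scaling, each integral is at most
\[
\sup_v\int\chi_\delta(y)\,|\hat w(v-V(y))|\,e^{-c|y|^2}\dd y\le C\delta^2 .
\]
The walk thus contributes $O(W^{k+1-d}\delta^{2(d-1)})$. Summing over $d$ gives (\ref{trace}).

\medskip
\textbf{Proof of Lemma~\ref{bias}.} We return to the notation of Appendix~A.2. Put $h=\lceil T^{1+\epsilon}/\sigma^2\rceil$, so that $T^{1/2+\epsilon}\le h\le T$. Under $\PP_0$, condition on all entries of $X$ except those at $h$ consecutive times in the window of $Y_l(s)$. For $l\in\cL$, the conditional covariance of $Y_l(s)$ is at least $hI/(4T)$, because sums of $e^{2\ii\omega_{i,l}t}$ over intervals are $O(T^{1/2})$. By (\ref{G3}),
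\begin{equation}\label{fresh}
\big|\E_0\{G(y+Y_l(s))\mid\text{the other entries}\}\big|\le Ce^{-cT^\epsilon}\qquad\text{for every }y.
\end{equation}

We first show that the complement of $\Omega_l$ is negligible. We have
\[
\sup_\zeta|Q_l(\zeta,R)|=\sup_y\Big|\frac1{|\cS|}\sum_sG(y+Y_l(s))\Big|.
\]
Fix $y$. Along a residue class of $s$ modulo $h$, the summands are bounded martingale differences up to the error (\ref{fresh}). Each class has at least $T/h$ terms, and $T/(ha^2)\ge T^\epsilon/2$. By Azuma's inequality, the average is at most $1/(4a)$ in modulus outside a negligible event. By (\ref{G1}), a net of mesh $T^{-3}$ extends this to all $|y|\le2T$, with the bound $1/(2a)$. For $|y|>2T$ the same bound follows from (\ref{G1}) when $\max_s|Y_l(s)|\le T$. This proves the assertion about $\Omega_l$.

Now fix $s$, and write $G_l=G(Y_l(s))$. Under $\PP_1$ the $G_l$ are bounded, and independent given $R$. The mean $\E_0(G_l\mid R)$ is negligible by (\ref{G3}). Hence (\ref{tilt}) gives
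\begin{equation}\label{condmean}
\sum_{l\in\cL}G_l=a\,\E_0(H\mid R)+O_p(n^{1/2}),
\end{equation}
where
\[
H=\frac1{|\cS|}\sum_{s'\in\cS}H(s'),\qquad H(s')=\sum_{l\in\cL}G_l\,G(Y_l(s')).
\]
As $R$ has the same law under both measures, it suffices to study $H$ under $\PP_0$.

Condition on the entries common to the windows at $s$ and $s'$. Since $e^{\ii\omega_{i,l}t}$ has period $T$, the vectors $Y_l(s)$ and $Y_l(s')$ are then independent and identically distributed. Consequently
\[
\E_0\,G_lG(Y_l(s'))=\E_0\big[\{\E_0(G_l\mid\text{common entries})\}^2\big]\ge0 .
\]
By the Poincar\'e inequality and (\ref{G1}), this quantity is also at least $\E_0G_l^2-C\lambda^2|s-s'|/T$. Moreover $\E_0G_l^2\ge c$ by (\ref{G2}). Keeping only the shifts with $|s-s'|\le cT/\lambda^2$, we obtain
\[
\E_0H\ge\frac{c|\cL|}{J\lambda^2}\ge\frac{cn}{J^2\lambda^2}=\frac{cn\mu}a .
\]

For a fixed shift, the vectors $\sqrt2Y_l(\cdot)$ consist of orthonormal coordinates of $X$. The Poincar\'e inequality therefore gives $\Var_0H(s')\le C\lambda^2n$. By (\ref{fresh}), $\Cov_0\{H(s'),H(s'')\}$ is negligible if $s''\ge\max(s,s')+h$ or $s''\le\min(s,s')-h$. Treating separately the ranges $s'\le s-h$, $|s'-s|<h$ and $s'\ge s+h$, we find
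\[
\Var_0H\le C\lambda^2nh/T\le CT^{3\epsilon}n=o\{(\E_0H)^2\},
\]
because $4\eta+7\epsilon<\theta$. Chebyshev's inequality and (\ref{condmean}) finish the proof.

\medskip
\textbf{Proof of Lemma~\ref{cums}.} For a power series $P(z)=\sum_k\langle P_k,z^{\otimes k}\rangle$ with symmetric tensors $P_k$, put $\|P\|_\rho=\sum_k\rho^k|P_k|$, where $|P_k|$ is the Hilbert-Schmidt norm. This norm is submultiplicative and is unchanged by orthogonal changes of variables.

Let $\mathcal M(z)=\E_1e^{z\cdot X-z\cdot z/2}$ for $z\in\mathbb C^{2N}$. In the coordinates $((w_l)_l,z')$ that correspond to $((\zeta_l)_l,R)$,
\[
\mathcal M(z)=\E_0\Big[e^{z'\cdot R-z'\cdot z'/2}\prod_{l\in\cL}\{1+m_l(w_l,R)\}\Big],\qquad m_l(w,R)=\E_0(\tau_le^{w\cdot\zeta_l-w\cdot w/2}\mid R).
\]
By (\ref{G3}) and the bound on $\tilde Q_l-Q_l$, we have $|m_l|\le e^{-\sigma^2/(40J)}$ for $|w|\le\sigma/(6\sqrt J)$. Let $\rho=\sigma/(48\sqrt J)$. Cauchy's estimates on the polydisc of radius $4\rho$ give $\|m_l\|_{2\rho}\le16e^{-\sigma^2/(40J)}$ for every $R$. Writing $\prod_l(1+m_l)-1=\sum_j\langle P_j(R),w^{\otimes j}\rangle$, we get
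\[
\sum_j\rho^j\sup_R|P_j(R)|\le Cne^{-\sigma^2/(40J)}.
\]

The $k$th tensor of $e^{z'\cdot R-z'\cdot z'/2}$ is $\mathrm{He}_k(R)/k!$, where $\mathrm{He}_k$ is the Hermite tensor. Bessel's inequality gives $|\E_0\{\mathrm{He}_k(R)\otimes P_j(R)\}|\le(k!)^{1/2}\sup_R|P_j(R)|$. Since $\sum_k\rho^k(k!)^{-1/2}\le\sqrt2e^{\rho^2}$, for large $T$ we conclude that
\[
\|\mathcal M-1\|_\rho\le e^{-\rho^2},\qquad\|\log\mathcal M\|_\rho\le2e^{-\rho^2}.
\]
Put $r=\rho/(2N)^{1/2}$. By the Cauchy-Schwarz inequality, the $\ell^1$ norms of the tensors of $\log\mathcal M$ in the original coordinates, weighted by $r^k$, sum to at most $2e^{-\rho^2}$.

For a small finitely supported sequence $z$, let $\mathcal K_s(z)=\log\mathcal M(z_{s+1},\dots,z_{s+N})$. Conditioning on the marks gives
\begin{equation}\label{total}
\log\E e^{z\cdot X^{[T]}}-\frac{z\cdot z}2=\sum_{p\ge1}\frac1{p!}\sum_{s_1,\dots,s_p}\cum(\iota_{s_1},\dots,\iota_{s_p})\prod_{j=1}^p\mathcal K_{s_j}(z).
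\end{equation}
We use the following result of F\'eray et al.\ (2016, Chapter~9). Suppose that $p$ variables bounded by one are the vertices of a graph in which any two disjoint sets with no edge between them are independent. Then their joint cumulant is at most $2^{p-1}$ times the number of spanning trees in modulus. The sequence $\iota$ is $2N^3$-dependent, so Cayley's formula gives
\[
\sum_{s_2,\dots,s_p}|\cum(\iota_0,\iota_{s_2},\dots,\iota_{s_p})|\le2^{p-1}p^{p-2}(4N^3+1)^{p-1}\le(CN^3)^pp! .
\]

Compare the tensors of order $k\ge3$ in (\ref{total}) and take absolute values. By translation invariance, fixing the first time index at $0$ gives the same sum as fixing $s_1=0$. Hence
\[
\frac{r^k}{k!}\,c_k(X^{[T]})\le\sum_{p\ge1}(CN^3e^{-\rho^2})^p\le e^{-\rho^2/2}.
\]
The inequality $e^{-x}\le k!/x^k$ with $x=\rho^2/(4\gamma)$ gives $e^{-\rho^2/4}\le(k!)^\gamma(4\gamma/\rho^2)^{\gamma k}$. Therefore
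\[
c_k(X^{[T]})\le e^{-\rho^2/4}(k!)^{1+\gamma}\big(CN^{1/2}\rho^{-(1+2\gamma)}\big)^k .
\]
The last bracket is at most $T^{-c}$, because $\eta(1+2\gamma)>1/2$. This proves the lemma.

\end{document}
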